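\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hx}{\hat\xi}
\newcommand{\hP}{\widehat\Phi}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Minimizing Monte Carlo Estimators of Design Criteria:\\ Operator Monotonicity and the Schatten $p$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a Monte Carlo estimator of a design criterion can be minimized in place of the criterion itself. In optimal experimental design, a criterion $\tr f(\Gamma)$ of the $n\times n$ posterior covariance is often replaced by an average over $M$ Gaussian samples that stay fixed during the optimization. We prove a dichotomy for the relaxed problem of choosing $k$ out of $N$ sensors. If $f$ is operator monotone, then $O(\varepsilon^{-2}\ln(eN/k))$ samples and an entropy penalty give a design within a factor $1+\varepsilon$ of optimal. For every other $f$, the number of samples must grow polynomially with the size of the problem, whatever the weight of the penalty. For the Schatten $p$-norm with $p>1$ it must be of order $n$, and the worst-case ratio of the minimized estimator to the true optimum is asymptotically $(M/n)^{1-1/p}$. For the A-optimal criterion we show that the logarithmic bound is sharp and that it fails without the penalty.
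\end{abstract}

\section{Introduction}\label{sec:intro}

A spectral design criterion is a function of the form
\[
\Phi_f(\xi)=\tr f\big(\Gamma(\xi)\big),\qquad \Gamma(\xi)=H(\xi)^{-1},\qquad H(\xi)=\sum_{i=1}^N\xi_iH_i .
\]
The matrices $H_i\in\R^{n\times n}$ are symmetric positive definite (SPD). Throughout, $f:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $f(0)=0$. The design $\xi$ ranges over
\[
\Xi=\Big\{\xi\in\R^N:\ 0\le\xi_i\le 1/k,\ \textstyle\sum_i\xi_i=1\Big\},
\]
where the integer $1\le k\le N$ is the budget. We write $\Phi_f^*=\min_\Xi\Phi_f$ and $L=\ln(N/k)$.

This is the usual relaxation of sensor placement in a Bayesian linear inverse problem. If sensor $i$ has the whitened forward map $F_i$, then $H_i=\Gamma_{\rm prior}^{-1}+kF_i^TF_i$, the number $k\xi_i\in[0,1]$ is the weight of that sensor, and $\Gamma(\xi)$ is the posterior covariance. The choice $f(x)=x$ gives the A-optimal criterion. The choice $f(x)=x^p$ gives the $p$th power of the Schatten $p$-norm $\|\Gamma(\xi)\|_p$, the P-optimal criterion.

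For large $n$ the trace is too expensive to compute. One draws $W\in\R^{n\times M}$ with independent standard normal entries, and gives the optimizer the estimator
\[
\hP_f(\xi)=\frac1M\tr\big(W^Tf(\Gamma(\xi))W\big).
\]
At any one design, $O(\varepsilon^{-2})$ samples give relative error $\varepsilon$. The computed design depends on $W$, however, and the optimizer may lower the estimator by moving uncertainty into directions that the samples miss. We ask how many samples make the computed design good for the true criterion.

\textbf{Related work}.
The estimator goes back to Hutchinson~\cite{hutch}, and sample bounds for one matrix are in~\cite{avron,roosta}. Haber, Horesh and Tenorio~\cite{haber} and Alexanderian, Petra, Stadler and Ghattas~\cite{apsg} minimize it to compute A-optimal designs. Our starting point is the work of Dudley, Saibaba and Alexanderian~\cite{dsa}. With P-optimal design in mind, they analyzed
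\begin{equation}\label{eq:XM}
X_M(\xi)=\Big(\frac1M\tr\big(W^T\Gamma(\xi)^pW\big)\Big)^{1/p}
\end{equation}
for a fixed matrix, and showed that the number of samples depends on neither $n$ nor $p$.

The closest work on minimizers is that of Saibaba and Ipsen~\cite{si}, who bound the error uniformly over the parameter set by nets and chaining. In our setting a uniform relative error bound holds with $M=O(n/\varepsilon^2)$, because then $WW^T/M\approx I$. Proposition~\ref{prop:plain} shows that no such bound holds with $M=o(n)$. For D-optimal design, Cohen, Cousins, Lee and Yang~\cite{ccly} give an iteration that draws new samples at each step. For bounded Lipschitz losses, it is known that a sample average can have bad minimizers and that a strongly convex penalty repairs them~\cite{be,ssss,feldman}. Our losses have no bound or Lipschitz constant that is independent of the problem. Finally, operator monotonicity is also the key hypothesis in the low-rank approximation results of Persson and Kressner~\cite{pk}.

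\textbf{Our approach and contributions}.
We allow a penalty by the relative entropy $D(\xi)=\sum_i\xi_i\ln(N\xi_i)$, which satisfies $0\le D\le L$ on $\Xi$.

\begin{definition}\label{def:mc}
For $\tau\ge0$, a \emph{Monte Carlo design} is a minimizer $\hx$ of $\ln\hP_f(\xi)+\tau D(\xi)$ over $\Xi$.
\end{definition}

The weight $\tau$ may depend on $M,n,N$ and $k$. The case $\tau=0$ is plain minimization of the estimator. We prove the following.
\begin{enumerate}
\item Logarithmically many samples suffice for Monte Carlo designs \emph{if and only if $f$ is operator monotone}. In that case $32(1+L)/\varepsilon^2$ samples are enough for every problem (Theorem~\ref{thm:upper}). Otherwise $M$ samples fail on problems with $n=O(M^2)$ and $N=M^{O(1)}$ (Theorem~\ref{thm:converse}).
\item For each $p>1$, minimizing \eqref{eq:XM} takes order $n$ samples, as many as an exact evaluation of the trace. In the range $\ln N\ll M\ll n$, the worst-case ratio of $\min X_M$ to the true optimum is $(M/n)^{1-1/p}$, with leading constant one (Theorem~\ref{thm:schatten}). The independence of $n$ and $p$ found in~\cite{dsa} therefore does not survive optimization. Mixing in an A-optimal pilot design replaces $n$ by a power of an effective rank (Proposition~\ref{prop:pilot}).
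\item For $f(x)=x$, plain minimization needs order $n$ samples (Proposition~\ref{prop:plain}), and no other use of the sampled objective improves on $\varepsilon^{-2}L$ samples when $N/k\ge\varepsilon^{-4}$ (Theorem~\ref{thm:minimax}).
\end{enumerate}
The upper bound measures overfitting by Gaussian integration by parts, an idea due to Stein~\cite{stein}; see also~\cite{efron}. The new step is a pointwise inequality: the Laplacian of the optimal value, taken with respect to the samples, dominates the true criterion. The converse rests on a small design problem in which the optimizer can add an arbitrary positive semidefinite matrix to the posterior covariance.

\section{Background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the Schatten norms, and $\ip AB=\tr(A^TB)$. ``With high probability'' means with probability tending to one.

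\subsection{Gaussian samples}
Let $W\in\R^{n\times M}$ have independent standard normal entries. We use three known facts.
\begin{itemize}
\item[(G1)] If $B\succeq0$, $\varepsilon,\delta\in(0,1)$ and $M\ge8\varepsilon^{-2}\ln(2/\delta)$, then $|\tr(W^TBW)/M-\tr B|\le\varepsilon\tr B$ with probability at least $1-\delta$~\cite{roosta}.
\item[(G2)] If $n\ge M$, then all singular values of $W$ are within $\sqrt M+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$~\cite{ds}.
\item[(G3)] If $\Psi$ has a Lipschitz gradient, then $\Ev\ip W{\nabla\Psi(W)}=\Ev\,\Delta\Psi(W)$, where the Laplacian exists almost everywhere~\cite{stein}.
\end{itemize}

\subsection{Operator monotone functions}
The function $f$ is \emph{operator monotone} if $0\preceq A\preceq B$ implies $f(A)\preceq f(B)$ in every dimension. By L\"owner's theorem~\cite[Chapter V]{bhatia}, this holds for our functions exactly when
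\begin{equation}\label{eq:loewner}
f(x)=\int_{[0,\infty)}\frac{x}{1+tx}\,d\mu(t)
\end{equation}
for a positive measure $\mu$ with $\int(1+t)^{-1}d\mu<\infty$. Examples are $\ln(1+x)$ and $x^p$ with $0<p\le1$. The powers with $p>1$ are not operator monotone.

\section{Monte Carlo Designs and their Analysis}\label{sec:upper}

We first treat weighted A-optimal criteria (Sections~\ref{ssec:kkt} and~\ref{ssec:laplace}), and then pass to all operator monotone functions (Section~\ref{ssec:samples}).

\subsection{The design as a function of the samples}\label{ssec:kkt}
For now, let the SPD matrices $H_i$ have any order $m$, let $K\in\R^{m\times n}$ be injective, and let $\tau>0$. Define
\[
Q(\xi,W)=\ip{KW}{\Gamma(\xi)KW},\qquad G(\xi,W)=Q(\xi,W)e^{\tau D(\xi)},\qquad \Psi(W)=\min_{\xi\in\Xi}G(\xi,W).
\]
At a minimizer $\hx$ we abbreviate $H=H(\hx)$, $\Gamma=\Gamma(\hx)$, $Z=KW$ and $Y=\Gamma Z$. An index $i$ is \emph{free} if $\hx_i<1/k$.

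\begin{proposition}[Regularity]\label{prop:kkt}
The following hold for $W\ne0$.
\begin{enumerate}
\item The minimizer $\hx(W)$ is unique, has positive entries, and is locally Lipschitz in $W$.
\item $\nabla\Psi(W)=\nabla_WG(\hx(W),W)$, and this gradient is globally Lipschitz.
\item Every free index satisfies $\ip Y{H_iY}\le(1+\tau L)Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $1/Q=\min\{\ip B{H(\xi)B}:\ip BZ=1\}$ is positive and concave in $\xi$, so $\ln Q$ is convex. The Hessian of $D$ is $\operatorname{diag}(1/\xi_i)\succeq I$, so $\ln G$ is strongly convex. Also, $\nabla_\xi\ln Q$ is locally Lipschitz in $W\neq0$, uniformly on $\Xi$. These facts give uniqueness and the Lipschitz property. The entries are positive because the uniform design is feasible and $x\ln x$ has slope $-\infty$ at zero.

The formula for $\nabla\Psi$ is the envelope theorem. It shows that $\nabla\Psi$ is locally Lipschitz away from the origin. Since $\Psi$ is homogeneous of degree two, $\nabla\Psi$ is globally Lipschitz.

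Put $s_i=\ip Y{H_iY}/Q=-\partial\ln Q/\partial\xi_i$, so that $\sum_i\hx_is_i=1$. The optimality conditions give a multiplier $\lambda$ with $s_i\ge\lambda+\tau\ln(N\hx_i)$ for all $i$, with equality at free indices. Averaging with the weights $\hx_i$ gives $1\ge\lambda+\tau D(\hx)\ge\lambda$. Hence $s_i\le1+\tau L$ at free indices.
\end{proof}

\subsection{The Laplacian of the optimal value}\label{ssec:laplace}
Set $\kappa=1+2(1+L+1/\tau)/M$.

\begin{proposition}[Laplacian]\label{prop:laplace}
For almost every $W$,
\[
\Delta\Psi(W)\ge\frac{2M}{\kappa}\tr\big(K^T\Gamma(\hx)K\big).
\]
\end{proposition}

\begin{proof}
By Rademacher's theorem it suffices to consider a point $W\neq0$ at which $\hx$ is differentiable. Fix a direction $V\in\R^{n\times M}$, and let $\delta$ be the derivative of $\hx$ along $V$. Then $\sum_i\delta_i=0$. If $i$ is not free, then $\hx_i$ attains its maximum at $W$, so $\delta_i=0$.

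\paragraph{Reduction to a line.}
Denote partial derivatives by subscripts. Proposition~\ref{prop:kkt} gives $\nabla^2\Psi[V,V]=G_{WW}[V,V]+G_{W\xi}[V,\delta]$. Free indices stay free near $W$, so $G_\xi(\hx(W'),W')[\delta]=0$ for all $W'$ near $W$. Differentiating gives $G_{W\xi}[V,\delta]+G_{\xi\xi}[\delta,\delta]=0$. Adding the two identities,
\[
\nabla^2\Psi[V,V]=\frac{d^2}{dt^2}G(\hx+t\delta,W+tV)\Big|_{t=0}.
\]

\paragraph{A sum of squares.}
Primes now denote derivatives along this line at $t=0$. Put
\[
a=\frac1Q\sum_i\delta_i\ip Y{H_iY},\qquad R=KV-\sum_i\delta_iH_iY .
\]
The equation $G_\xi[\delta]=0$ says that $\tau D'=a$. Direct differentiation gives
\[
Q'=2\ip RY+aQ,\qquad Q''=2\ip R{\Gamma R},\qquad D''=\sum_i\delta_i^2/\hx_i .
\]
We substitute these into $G''/G=Q''/Q+2aQ'/Q+a^2+\tau D''$ and complete the square. With $U=R+aZ$,
\begin{equation}\label{eq:sos}
\mathcal E(V):=\frac{Q}{2\Psi}\nabla^2\Psi[V,V]=\ip U{\Gamma U}+\frac Q2a^2+\frac{\tau Q}2\sum_{i\text{ free}}\frac{\delta_i^2}{\hx_i}.
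\end{equation}
Now $KV=U-aZ+\sum_i\delta_iH_iY$. By \eqref{eq:sos} and the Cauchy--Schwarz inequality, every $B\in\R^{m\times M}$ satisfies
\begin{equation}\label{eq:cs}
\ip B{KV}^2\le\mathcal E(V)\,\mathcal T(B),
\end{equation}
where
\[
\mathcal T(B)=\ip B{HB}+\frac2Q\ip BZ^2+\frac2{\tau Q}\sum_{i\text{ free}}\hx_i\ip B{H_iY}^2 .
\]

\paragraph{Summing over the samples.}
Fix $l\le n$, and put $b=\Gamma Ke_l$ and $c=b^THb=e_l^TK^T\Gamma Ke_l$. For $j\le M$, take $V_j=e_le_j^T$ and $B_j=be_j^T$, so that $\ip{B_j}{KV_j}=c$. We have $|Z^Tb|^2\le Qc$ and $|Y^TH_ib|^2\le\ip Y{H_iY}\,b^TH_ib$. The last part of Proposition~\ref{prop:kkt} therefore gives
\[
\sum_j\mathcal T(B_j)=Mc+\frac2Q|Z^Tb|^2+\frac2{\tau Q}\sum_{i\text{ free}}\hx_i|Y^TH_ib|^2\le\Big(M+2+\frac{2(1+\tau L)}\tau\Big)c=\kappa Mc .
\]
Take square roots in \eqref{eq:cs}, sum over $j$, and apply Cauchy--Schwarz again. This yields $(Mc)^2\le\kappa Mc\sum_j\mathcal E(V_j)$, that is, $\sum_j\mathcal E(V_j)\ge Mc/\kappa$. Summing over $l$ and using $\Psi\ge Q$ completes the proof.
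\end{proof}

\subsection{Number of samples for operator monotone criteria}\label{ssec:samples}

\begin{theorem}[Sufficiency]\label{thm:upper}
Let $f$ be operator monotone. For every design problem, every $M\ge1$ and every $\tau>0$, the Monte Carlo design is almost surely unique, and
\begin{equation}\label{eq:upper}
\Ev\,\Phi_f(\hx)\le\Big(1+\frac{2(1+L+1/\tau)}M\Big)e^{\tau L}\,\Phi_f^* .
\end{equation}
In particular, if $0<\varepsilon\le1$, $M\ge32(1+L)/\varepsilon^2$ and $\tau=\sqrt{2/(M(1+L))}$, then $\Ev\,\Phi_f(\hx)\le(1+\varepsilon)\Phi_f^*$.
\end{theorem}

\begin{proof}
Suppose first that $f(x)=\sum_jc_jx/(1+t_jx)$ is a finite sum with $c_j>0$. Replace $H_i$ by $\bigoplus_j(H_i+t_jI)$, and let $K$ be the stack of the matrices $\sqrt{c_j}\,I$. Since $\sum_i\xi_i=1$, the matrix $K^T\Gamma(\xi)K$ of the new problem equals the matrix $f(\Gamma(\xi))$ of the old one. Let $\xi^*$ be an optimal design. By Proposition~\ref{prop:laplace}, (G3) and Euler's identity $\ip W{\nabla\Psi}=2\Psi$,
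\[
\frac{2M}\kappa\Ev\,\Phi_f(\hx)\le\Ev\,\Delta\Psi=2\,\Ev\,\Psi\le2\,\Ev\,G(\xi^*,W)\le2Me^{\tau L}\Phi_f^* .
\]

By \eqref{eq:loewner}, a general $f$ is a limit of such sums, uniformly on compact intervals. For $W\ne0$, the objectives in Definition~\ref{def:mc} then converge uniformly on $\Xi$. Their limit is strongly convex, so the minimizers converge to its unique minimizer. Bounded convergence gives \eqref{eq:upper}.

For the stated $M$ and $\tau$, the logarithm of the factor in \eqref{eq:upper} is at most
\[
\sqrt{8(1+L)/M}+2(1+L)/M\le\varepsilon/2+\varepsilon^2/16\le\ln(1+\varepsilon).\qedhere
\]
\end{proof}

\begin{remark}
The bound involves neither $n$ nor any condition number. If the budget is a fixed fraction of $N$, then $O(\varepsilon^{-2})$ samples suffice, as for one evaluation. Even a single sample gives the factor $e(5+4L)$, with $\tau=1/(1+L)$.
\end{remark}

\section{Criteria that are not Operator Monotone}\label{sec:converse}

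If $f$ is not operator monotone, discarding information can decrease a quadratic form of $f(\Gamma)$. We build problems in which the optimizer can do this for all the samples at once.

\subsection{Building the design problems}

\begin{proposition}[Adding a prescribed covariance]\label{prop:gadget}
Let $A\succeq0$ have order $m$, let $\ell\ge1$ and $\rho>0$, and let $\cG\subset\R$ be a finite set containing $0$. Let $N$ be any multiple of $m\ell|\cG|$. There is a design problem with $k=1$, with $N$ sensors, and with $n=\operatorname{rank}A+(m+1)\ell$, in which the leading $m\times m$ block $S(\xi)$ of $\Gamma(\xi)$ has these properties.
\begin{enumerate}
\item Every design satisfies $S(\xi)\succeq A$ and $\|f(\Gamma(\xi))-f(S(\xi))\oplus0\|\le\rho$.
\item For every $V\in\cG^{m\times\ell}$, there is a design $\xi_V$ with $D(\xi_V)=\ln|\cG|$ and $\|f(S(\xi_V))-f(A+VV^T)\|\le\rho$.
\end{enumerate}
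\end{proposition}

\begin{proof}
Write $A=CC^T$, where $C$ has $\operatorname{rank}A$ columns. Under the prior, let $x\in\R^{\operatorname{rank}A}$ and $\nu\in\R^\ell$ be standard normal, and let $y\in\R^{m\times\ell}$ have $N(0,1/\sigma)$ entries, all independent. The first $m$ coordinates of the parameter are
\[
\theta_a=(Cx)_a+\sum_jy_{aj}.
\]
The other coordinates are $\vartheta$ times the entries of $x$, of $\nu$, and of the last $\ell-1$ columns of $y$. For $\vartheta>0$ this change of variables is invertible.

A sensor of type $(a,j,h)$, where $h\in\cG$, observes $y_{aj}-h\nu_j$ with noise variance $\sigma/(m\ell)$. All types are listed equally often. No sensor involves $x$, so under the posterior $x$ is still standard normal and independent of $y$. Hence $S(\xi)\succeq A$.

Let $\xi_V$ be uniform on the sensors of types $(a,j,V_{aj})$, so that $D(\xi_V)=\ln|\cG|$. Put $z_{aj}=y_{aj}-V_{aj}\nu_j$. The posterior precision of $(z,\nu)$ under $\xi_V$ is $\operatorname{diag}(\sigma^{-1}I,I)+O(\sigma)$, and its inverse tends to $\operatorname{diag}(0,I)$ as $\sigma\to0$. Therefore $S(\xi_V)\to A+VV^T$. There are finitely many $V$, so a small $\sigma$ gives the second property.

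Now fix $\sigma$. The block $S(\xi)$ does not depend on $\vartheta$, and the posterior covariance of $(x,y,\nu)$ is bounded by its prior covariance. Thus $\Gamma(\xi)\to S(\xi)\oplus0$ uniformly on $\Xi$ as $\vartheta\to0$. Since $f$ is continuous and $f(0)=0$, a small $\vartheta$ gives the first property.
\end{proof}

We always take $\rho=e^{-n}$. The resulting errors in $\Phi_f$ and $\hP_f$ are exponentially small with high probability, and we absorb them into $o(1)$ terms. Up to such an error $\Phi_f^*=\tr f(A)$, as the choice $V=0$ shows.

A large $\tau$ would keep the optimizer away from the designs $\xi_V$. It then fails on a second, simpler problem.

\begin{proposition}[Bias]\label{prop:bias}
Let $b>1$, $k=1$, $H_1=(1+b)I$, and $H_i=I$ for $i>1$. Put $c_b=\ln f(1)-\ln f(\frac1{1+b})$. If $\ln N\ge b(1+c_b/\tau)$, then almost surely every Monte Carlo design has $\Phi_f(\hx)/\Phi_f^*\ge f(\frac12)/f(\frac1{1+b})$.
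\end{proposition}

\begin{proof}
Here $\Gamma(\xi)=(1+b\xi_1)^{-1}I$. Comparison with the uniform design gives $\tau D(\hx)\le c_b$. The log-sum inequality gives $D(\hx)\ge\hx_1\ln N-\ln2$. Hence $\hx_1\le1/b$, whereas the optimal design has $\xi_1=1$.
\end{proof}

\subsection{Error analysis}
We need to know that a substantial change in $f(S)$ raises the true criterion.

\begin{proposition}\label{prop:close}
Fix a finite set $\mathcal A\subset[0,\infty)$ and $c>0$. There is an $\varepsilon>0$ with the following property in every dimension $m$. If $A$ has spectrum in $\mathcal A$, $S\succeq A$, and $\|f(S)-f(A)\|_1\ge cm$, then $\tr f(S)\ge\tr f(A)+\varepsilon m$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of such pairs with $\tr f(S)-\tr f(A)=o(m)$. The ordered eigenvalues satisfy $\lambda_j(S)\ge\lambda_j(A)$, and $f$ is strictly increasing. So, for each $\delta>0$, only $o(m)$ indices have $\lambda_j(S)>\lambda_j(A)+\delta$. The function $g(x)=x/(1+x)$ is bounded and operator monotone, and hence
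\[
\|g(S)-g(A)\|_1=\tr g(S)-\tr g(A)=o(m).
\]
Let $f_0=\min\{f,f(\max\mathcal A)\}$. Then $f_0=h\circ g$ with $h$ continuous on $[0,1]$. Approximating $h$ uniformly by polynomials gives $\|f_0(S)-f_0(A)\|_1=o(m)$. Finally, $f_0(A)=f(A)$ and $\|f(S)-f_0(S)\|_1\le\tr f(S)-\tr f(A)$. Thus $\|f(S)-f(A)\|_1=o(m)$, a contradiction.
\end{proof}

\begin{theorem}[Necessity]\label{thm:converse}
Suppose that $f$ is not operator monotone. There are constants $\varepsilon_f,C_f>0$ and, for each large $M$, two design problems with $k=1$ and common sizes $n\le C_fM^2$ and $N\le M^{C_f}$, with the following property. For every $\tau\ge0$, on one of the two problems, all Monte Carlo designs satisfy
\[
\Phi_f(\hx)\ge(1+\varepsilon_f)\Phi_f^*
\]
with high probability as $M\to\infty$.
\end{theorem}

\begin{proof}
There are $d\times d$ matrices $0\preceq A_0\preceq B_0$ and a unit vector $v$ with
\[
v^T\big(f(B_0)-f(A_0)\big)v=-4c<0 .
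\]
After an orthogonal change of basis and a small perturbation of $v$, we may assume that $A_0=\operatorname{diag}(\alpha_i)$, that $v_i>0$, and that each $v_i^2$ is rational. Fix a large integer $R$ such that each $Rv_i^2$ is an integer. Put
\[
m=RM,\qquad m_i=mv_i^2,\qquad A=\bigoplus_i\alpha_iI_{m_i},\qquad\varphi=v^Tf(A_0)v=\frac{\tr f(A)}m\ge4c .
\]
The first problem is that of Proposition~\ref{prop:gadget}, with $\ell=dM$ and with $\cG$ the multiples of $M^{-2}$ of absolute value at most $\|B_0\|^{1/2}$. Let $\widetilde W$ consist of the first $m$ rows of $W$, and define
\[
q(S)=\frac1{mM}\tr\big(\widetilde W^Tf(S)\widetilde W\big).
\]
Then $\hP_f(\xi)/m=q(S(\xi))+o(1)$, and $q(A)=\varphi+o(1)$ by (G1). These estimates and those below hold with high probability.

\paragraph{Aligning the counterexample with the samples.}
Split $\widetilde W$ into blocks $W_i\in\R^{m_i\times M}$, and let $U_i$ be the polar factor of $W_i$. By (G2), $\|W_i-\sqrt{m_i}\,U_i\|\le2\sqrt M$. The matrix $U=\bigoplus_iU_i$ has orthonormal columns, and
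\[
\widetilde W=\sqrt m\,\big(U(v\otimes I_M)+E\big),\qquad\|E\|\le2\sqrt{d/R}\le1 .
\]
Set $V=U\big((B_0-A_0)^{1/2}\otimes I_M\big)$. Since $AU=U(A_0\otimes I_M)$,
\[
f(A+VV^T)-f(A)=U\big((f(B_0)-f(A_0))\otimes I_M\big)U^T .
\]
For $R$ large enough, it follows that
\[
q(A+VV^T)-q(A)\le-4c+3\|E\|\,\|f(B_0)-f(A_0)\|\le-3c .
\]
Rounding the entries of $V$ to $\cG$ changes $V$ by $O(1/M)$ in norm. By polynomial approximation of $f$, it changes $q$ by $o(1)$. So some design has $\hP_f/m\le\varphi-3c+o(1)$ and $D=\ln|\cG|=O(\ln M)$.

\paragraph{Small penalties.}
Let $\tau\le c'/\ln M$, with $c'$ a small constant. Comparison with the design just found shows that every Monte Carlo design has $\hP_f(\hx)/m\le\varphi-2c$. Hence $q(S(\hx))\le q(A)-c$. Since $\|\widetilde W\|^2\le4m$, this forces
\[
\|f(S(\hx))-f(A)\|_1\ge\frac{cM}4=\frac c{4R}\,m .
\]
Proposition~\ref{prop:close} gives $\tr f(S(\hx))\ge(\varphi+\varepsilon)m$, whereas $\Phi_f^*=\varphi m+o(1)$.

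\paragraph{Large penalties.}
For $\tau>c'/\ln M$, use Proposition~\ref{prop:bias} with $b=2$ and the same $n$. Its hypothesis holds for some $N=M^{O(1)}$. We choose $N$ to be a multiple of $m\ell|\cG|$, and use it in both problems.
\end{proof}

\section{The Schatten $p$-norm Estimator and its Analysis}\label{sec:schatten}

For $f(x)=x^p$ with $p>1$, the effect of optimization can be determined exactly. We write $\opt=\min_\Xi\|\Gamma(\xi)\|_p$.

\subsection{The minimum of $X_M$}

\begin{theorem}[Schatten norms]\label{thm:schatten}
Fix $p>1$, and let $M,n\to\infty$ with $M/n\to0$. The following hold with high probability.
\begin{enumerate}
\item (Lower bound): On every sequence of problems with $\ln N=o(M)$,
\[
\min_\Xi X_M\ge(1-o(1))\,(M/n)^{1-1/p}\,\opt .
\]
\item (Sharpness): For each $\beta>1$, there are problems with $N=O(n^{p+3})$ on which
\[
\min_\Xi X_M\le(\beta+o(1))\,(M/n)^{1-1/p}\,\opt .
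\]
\item (Designs): For each $\Lambda>1$, there are two problems of dimension $n$, with $k=1$ and a common $N=n^{O(1)}$, such that for every $\tau\ge0$, on one of them, all Monte Carlo designs have $\|\Gamma(\hx)\|_p\ge\Lambda\,\opt$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $\Gamma_*$ be an optimal covariance, and put $T=\tr\Gamma_*^p$ and $B=\Gamma_*^{(p+1)/2}$. First-order optimality gives $\tr(BH(\xi)B)\le T$ for all $\xi\in\Xi$. Apply (G1) and a union bound to $\Gamma_*^p$ and to the $N$ matrices $BH_iB$. Simultaneously for all $\xi$, we obtain
\[
\|H(\xi)^{1/2}BW\|_2^2\le(1+o(1))MT,\qquad\tr(W^T\Gamma_*^pW)\ge(1-o(1))MT .
\]
Let $s=2p/(p+1)$, so that $1/s=1/(2p)+1/2$. Two applications of H\"older's inequality give
\begin{align*}
\tr(W^T\Gamma_*^pW)&=\ip{\Gamma_*^{(p-1)/2}}{B^{1/2}WW^TB^{1/2}}\le T^{\frac{p-1}{2p}}\|W^TBW\|_s\\
&\le T^{\frac{p-1}{2p}}\,\|\Gamma(\xi)^{1/2}W\|_{2p}\,\|H(\xi)^{1/2}BW\|_2 .
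\end{align*}
Therefore $\|W^T\Gamma(\xi)W\|_p=\|\Gamma(\xi)^{1/2}W\|_{2p}^2\ge(1-o(1))M\,\opt$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(z^TSz)^p\le|z|^{2p-2}\,z^TS^pz\qquad(S\succeq0).
\end{equation}
Apply it with $S=\Gamma(\xi)$ and $z=Wu$, and sum over an orthonormal eigenbasis $u$ of $W^T\Gamma(\xi)W$. The result is $\|W^T\Gamma(\xi)W\|_p^p\le\|W\|^{2p-2}MX_M(\xi)^p$. The claim follows, since $\|W\|^2=(1+o(1))n$ by (G2).

\emph{Sharpness.}
Use Proposition~\ref{prop:gadget} with $m=n-2$, $\ell=1$ and $A=e_1e_1^T$, so that $\opt=1+o(1)$. Let $\widetilde W$ be the first $m$ rows of $W$, and put $w=\widetilde W^Te_1$. Write $e_1=a+b$, where $a$ is the orthogonal projection of $e_1$ onto the range of $\widetilde W$. With $t=\sqrt{\beta-1}$ and $v=ta-b/t$,
\[
e_1e_1^T+vv^T=\beta\,aa^T+(1+t^{-2})\,bb^T .
\]
Since $a\perp b$, $\widetilde W^Tb=0$ and $\widetilde W^Ta=w$,
\[
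\tr\big(\widetilde W^T(e_1e_1^T+vv^T)^p\,\widetilde W\big)=\beta^p|a|^{2p-2}|w|^2 .
\]
Here $|w|^2=(1+o(1))M$, and (G2) gives $|a|^2=w^T(\widetilde W^T\widetilde W)^{-1}w=(1+o(1))M/n$.

Let $\cG$ be the multiples of $n^{-p-2}$ of absolute value at most $t+1/t$. The map $S\mapsto S^p$ is Lipschitz in the Frobenius norm on positive semidefinite matrices of bounded spectral norm. Rounding $v$ to $\cG$ thus changes $X_M^p$ by $O(n^{-p-1/2})=o(n^{1-p})$. Hence $X_M(\xi_v)=(\beta+o(1))(M/n)^{1-1/p}$.

\emph{Designs.}
Put $\beta'=1+1/(4\Lambda)$, and take the preceding problem with some $\beta\in(1,\beta')$. If $\tau\le c'/\ln n$ with $c'$ small, comparison with $\xi_v$ gives $X_M(\hx)\le\beta'(M/n)^{1-1/p}$. Let $S=S(\hx)$ and $z=\widetilde Ww/|w|^2$. Then
\[
e_1^Tz=1,\qquad|z|^2=(1+o(1))\frac nM,\qquad z^TS^pz\le\frac{\tr(\widetilde W^TS^p\widetilde W)}{|w|^2}\le(\beta'+o(1))^p\Big(\frac Mn\Big)^{p-1}.
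\]
In particular $z^TS^pz=o(1)$, and \eqref{eq:jensen} gives $z^TSz\le\beta'+o(1)$.

Suppose that $\|S\|\le2\Lambda$. For every $\delta>0$ we have $x^2\le\delta x+4\Lambda^2\delta^{-p}x^p$ on $[0,2\Lambda]$, so $|Sz|=o(1)$. Apply the Cauchy--Schwarz inequality to the form $E=S-e_1e_1^T\succeq0$:
\[
1-o(1)\le(z^TEe_1)^2\le(z^TEz)(e_1^TEe_1)\le(\beta'-1+o(1))\,2\Lambda=\tfrac12+o(1).
\]
This is impossible, so $\|\Gamma(\hx)\|_p\ge\|S\|>2\Lambda$. For $\tau>c'/\ln n$, use Proposition~\ref{prop:bias} with its parameter equal to $2\Lambda$, and choose a common $N$ as in Theorem~\ref{thm:converse}.
\end{proof}

\begin{remark}
By (G2) applied to $W^T$, $O(n/\varepsilon^2)$ samples make $X_M$ accurate at every design. For fixed accuracy, the worst-case number of samples is therefore $\Theta(n)$ for each $p>1$, while it is $O(1+L)$ at $p=1$.
\end{remark}

\subsection{A pilot design}
In the problem used for sharpness, the optimal covariance has numerical rank one. In such cases Theorem~\ref{thm:upper} supplies a remedy.

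\begin{proposition}[Pilot design]\label{prop:pilot}
Let $\zeta\in\Xi$ be fixed and $0<\varepsilon<1$. If $\hx$ minimizes $X_M$ over $(1-\varepsilon)\Xi+\varepsilon\zeta$, then
\[
\Ev\|\Gamma(\hx)\|_p\le\frac{\opt}{1-\varepsilon}+\frac{2\tr\Gamma(\zeta)}{\varepsilon M^{\gamma}},\qquad\gamma=\min\{1/2,\,1-1/p\}.
\]
\end{proposition}

\begin{proof}
On this set $\Gamma\preceq C:=\Gamma(\zeta)/\varepsilon$, so $\Gamma^{1/2}C^{-1/2}$ is a contraction. Put $E=C^{1/2}(I-WW^T/M)C^{1/2}$. H\"older's inequality gives $\|\Gamma\|_p^p-X_M^p\le\|\Gamma\|_p^{p-1}\|E\|_p$, and hence $\|\Gamma\|_p\le X_M+\|E\|_p$.

Let $\xi^*$ be optimal and $\xi^\circ=(1-\varepsilon)\xi^*+\varepsilon\zeta$. By Jensen's inequality, as in~\cite{dsa},
\[
\Ev X_M(\hx)\le\Ev X_M(\xi^\circ)\le\|\Gamma(\xi^\circ)\|_p\le\opt/(1-\varepsilon).
\]
Finally, $\Ev\|E\|_1\le2\tr C$ and $\Ev\|E\|_2^2=((\tr C)^2+\tr C^2)/M$. Interpolation for $p<2$, and monotonicity of the norms for $p\ge2$, give $\Ev\|E\|_p\le2M^{-\gamma}\tr C$.
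\end{proof}

Take for $\zeta$ the A-optimal Monte Carlo design from $O(1+L)$ independent samples. A further $O((r/\varepsilon^2)^{1/\gamma})$ samples then give the factor $1+O(\varepsilon)$, where $r=\min_\Xi\tr\Gamma(\xi)/\opt$ is an effective rank.

\section{Test Problems for the A-optimal Criterion}\label{sec:tests}

We now show that Theorem~\ref{thm:upper} needs both its penalty and its number of samples. In this section $\Phi(\xi)=\tr\Gamma(\xi)$.

\subsection{Minimization without a penalty}

\begin{proposition}\label{prop:plain}
There are problems with $k=1$ and $N\le2n^3$ such that, if $n\to\infty$ and $M=o(n)$, then with high probability every minimizer of $\hP$ has $\Phi(\hx)\ge(n^2/3)\Phi^*$.
\end{proposition}

\begin{proof}
Number the coordinates $0,\dots,r$, where $r=n-1$. Put $q=2n^2$ and $\sigma=q^{-2}$. The matrices $H_i$ are $\sigma I+gg^T$, where
\[
g=\cos(\pi l/q)\,e_0+\sin(\pi l/q)\,e_a,\qquad1\le a\le r,\quad0\le l<q .
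\]
All coordinate vectors occur among the $g$, so $\Phi^*\le n^2$.

Let $Y=\Gamma(\hx)W$ and $Q=\ip WY$, and denote the rows of $W$ and $Y$ by $w_a$ and $y_a$. Put $\mu=\max_g|Y^Tg|$, so that $|y_a|\le\mu$ for all $a$. By optimality, $\hx$ is supported on sensors that attain this maximum. Hence $Q=\ip Y{H(\hx)Y}\ge\mu^2$. Let $s=\sum_{a\ge1}|w_a|$, and let $B$ have zeroth row $0$ and other rows $w_a/|w_a|$. Then $s^2=\ip BW^2\le Q\ip B{H(\hx)B}\le Q(1+\sigma n)$. Therefore
\begin{equation}\label{eq:Qlow}
Q/\mu\ge\sqrt Q\ge(1-\sigma n)s .
\end{equation}

We claim that $|y_0|<\mu$. Suppose instead that $u=y_0/\mu$ is a unit vector. The sensors with $l=1$ and $l=q-1$ give $|u^Ty_a|\le\mu\pi/q$ for $a\ge1$. Thus
\[
\frac{w_a^Ty_a}\mu\le\frac\pi q|w_a|+\sqrt{|w_a|^2-(u^Tw_a)^2}\le\Big(1+\frac\pi q\Big)|w_a|-\frac{(u^Tw_a)^2}{2|w_a|}.
\]
Summing, and using \eqref{eq:Qlow} and Cauchy--Schwarz, we find
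\[
\frac1{2s}\Big(\sum_{a\ge1}|u^Tw_a|\Big)^2\le|w_0|+\Big(\frac\pi q+\sigma n\Big)s .
\]
With high probability $s\le2r\sqrt M$. By symmetrization and contraction, the supremum over unit vectors $u$ of $\big|\sum_{a\ge1}|u^Tw_a|-r\sqrt{2/\pi}\big|$ has mean at most $4\sqrt{rM}=o(r)$. So the left side is at least $r/(16\sqrt M)$ with high probability, while the right side is $O(\sqrt M)$ in probability. Since $M=o(r)$, the claim follows.

For each $a\ge1$, the function $\phi\mapsto|y_0\cos\phi+y_a\sin\phi|^2$ is a constant plus a sinusoid in $2\phi$. By the claim, it is not identically $\mu^2$. It therefore attains $\mu^2$ at no more than two grid angles, which are adjacent modulo $\pi$. Choose one supported vector $g$ for each $a$ that has one. There are at most $n-1$ such vectors, so some unit vector $v$ is orthogonal to them all. Then $|v^Tg|\le\pi/q$ on the whole support of $\hx$. Consequently $v^TH(\hx)v\le(1+\pi^2)/q^2$, and $\Phi(\hx)\ge q^2/11\ge n^4/3$.
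\end{proof}

On these problems, Theorem~\ref{thm:upper} needs only $O(\varepsilon^{-2}\ln n)$ samples.

\subsection{Optimality of the number of samples}
A \emph{rule} is any procedure that sees only the sizes $M,n,N,k$ and the function $\xi\mapsto W^T\Gamma(\xi)W$, and returns a design $\hx$. This includes minimization of $\hP$ with any fixed penalty. The construction below is modeled on lower bounds for sparse covariance estimation~\cite{cz}.

\begin{theorem}[Optimality]\label{thm:minimax}
Let $0<\varepsilon\le2^{-17}$ and $N/k\ge\varepsilon^{-4}$. If a rule achieves $\Ev\,\Phi(\hx)\le(1+\varepsilon)\Phi^*$ on all problems with $N$ sensors and budget $k$, then $M\ge2^{-41}\varepsilon^{-2}L$.
\end{theorem}

\begin{proof}
Put $n=\lfloor\sqrt{N/k}\rfloor$, $m=\lfloor2^{-17}/\varepsilon\rfloor$, $\rho=2m/(n-1)$ and $\lambda=\ln(1/\rho)$. The hypotheses give $m\ge2^{-18}/\varepsilon$ and $\lambda\ge8+L/4$. It is enough to rule out $M\le m^2\lambda/8$.

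\paragraph{A random problem.}
For each of the $n(n-1)$ vectors $g=(e_a\pm e_b)/\sqrt2$ with $a<b$, form the matrix $(I+ngg^T)/2$. Let $J_1,\dots,J_N$ list these matrices, each at least $k$ times, and put $J(\xi)=\sum_i\xi_iJ_i$. Then $\tr J(\xi)=n$, and every convex combination of the matrices equals $J(\xi)$ for some $\xi\in\Xi$.

Let $\theta=(g_1,\dots,g_{mn})$ consist of independent uniform choices of $g$, and set
\[
J_\theta=\frac12I+\frac1{2m}\sum_jg_jg_j^T,\qquad H_i=J_\theta^{-1}J_iJ_\theta^{-1}.
\]
Then $W^T\Gamma(\xi)W=Z^TJ(\xi)^{-1}Z$ with $Z=J_\theta W$, so the rule depends on $\theta$ only through $Z$. For $J=J(\xi)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:excess}
\Phi(\xi)=n+\tr\big((J_\theta-J)J^{-1}(J_\theta-J)\big)\ge n+\|J_\theta-J\|_1^2/n .
\end{equation}
Since $J_\theta$ is one of the convex combinations, $\Phi^*=n$.

\paragraph{Moments and information.}
The matrices $X_j=g_jg_j^T-I/n$ are independent and centered, with $\|X_j\|\le1$ and $\Ev X_j^2\preceq I/n$. Expanding the powers of $J_\theta-I=\frac1{2m}\sum_jX_j$ gives
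\[
\Ev\|J_\theta-I\|_2^2\le\frac n{4m},\qquad\Ev\|J_\theta-I\|_4^4\le\frac{mn+3m^2n}{16m^4}\le\frac n{4m^2}.
\]
For $h\ge1/2$ we have $h^2-1-2\ln h\le3(h-1)^2$. The mutual information therefore satisfies
\[
\mathcal I(\theta;Z)\le M\,\Ev\,\mathrm{KL}\big(N(0,J_\theta^2)\,\|\,N(0,I)\big)\le\frac{3Mn}{8m}\le\frac{mn\lambda}8 .
\]

\paragraph{Two draws from the posterior.}
Given $Z$, let $\theta'$ be an independent draw from the conditional law of $\theta$. Let $O$ count the indices $j$ whose coordinate pair $\{a,b\}$ in $\theta$ also occurs in $\theta'$. If $\theta$ and $\theta'$ were independent, we would have $\Ev e^{\lambda O}\le(1+\rho e^\lambda)^{mn}=2^{mn}$. The variational formula for relative entropy and the data processing inequality give
\[
\lambda\,\Ev O\le\mathcal I(\theta;Z)+mn\ln2\le mn\lambda/4 .
\]
On average, at most $\rho mn\le mn/4$ indices have a pair that is repeated within $\theta$. So, on average, at least $mn/2$ pairs occur exactly once in $\theta$ and not at all in $\theta'$. Each contributes $1/(8m^2)$ to $\|E\|_2^2$, where $E=J_\theta-J_{\theta'}$. Thus $\Ev\|E\|_2^2\ge n/(16m)$, while $\Ev\|E\|_4^4\le4n/m^2$. By H\"older's inequality,
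\[
\Ev\|E\|_1\ge\frac{(\Ev\|E\|_2^2)^{3/2}}{(\Ev\|E\|_4^4)^{1/2}}\ge\frac n{128\sqrt m}.
\]
The pairs $(\theta,\hx)$ and $(\theta',\hx)$ have the same law, so $\Ev\|J_\theta-J(\hx)\|_1\ge n/(256\sqrt m)$. Now \eqref{eq:excess} gives $\Ev\,\Phi(\hx)/\Phi^*\ge1+2^{-16}/m\ge1+2\varepsilon$. The rule therefore fails for some $\theta$.
\end{proof}

\section{Conclusion}

Evaluating a design criterion by Monte Carlo takes the same number of samples for every $f$, but minimizing the estimator does not. With an entropy penalty, logarithmically many samples suffice exactly for the operator monotone criteria. Among the Schatten norms the boundary is the A-optimal criterion, and every $p>1$ needs order $n$ samples in the worst case.

These results concern relaxed designs and exact minimizers. They count samples, and so govern the cost of one evaluation of the objective, but they do not bound the number of optimizer iterations. The lower bounds are worst-case statements and do not apply to methods that redraw their samples. Two questions remain. The first is where a general function that is not operator monotone lies between $\sqrt n$ and $n$ samples. The second is whether Theorem~\ref{thm:upper} holds for Rademacher samples, for which (G3) is not available.

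\end{document}
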